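# THE RELAXATION METHOD WITHOUT A POTENTIAL: RANDOM CONTROL FOR LINEAR EQUATIONS AND STRONGLY MONOTONE LIPSCHITZ MAPPINGS

Claude

*Autonomous unpublished manuscript*

The relaxation method of Bregman [1] treats linear equations one at a time, changing $g(x)$ by a multiple of the current row. There $g$ is the gradient of a convex function, and the proofs rest on the distance which this function generates. We show that the function can be dispensed with if the equations are drawn independently at random.

For every strongly monotone Lipschitz mapping $g$ of $E^p$ and every consistent finite system of equations, the method converges at a geometric rate, provided the step is below a bound of order $1/\ln p$. This bound depends on the constants of $g$ but not on the system (Theorem 2). For affine $g$, the whole range of steps allowed for gradients is admissible in every dimension (Theorem 1).

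For $p\ge3$ we also determine all continuous, position-independent projection rules for which random control converges in mean square on every consistent system. They are the oblique projections given by a matrix whose angle of asymmetry is less than $45^\circ$ (Theorem 3). The two controls studied in [1] behave quite differently: cyclic control can fail at every positive angle, and the choice of the most remote set can fail at angles of order $1/\ln p$ (Theorem 4). Only equality constraints are considered.

Random control has been studied for symmetric matrices in [2, 3], and for gradients of strongly convex functions in [4, 5]. The results known to us without symmetry require a spectral condition on the particular system [6], generalized diagonal dominance [7], or a step governed by the entire dual operator [8]. In our setting the last of these gives steps below $2/\|A\|^2$, where $A$ is the matrix of unit rows, and this bound tends to zero as equations are added.

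## 1. Convergence of the relaxation method with random control

Let $g:E^p\to E^p$ satisfy the following conditions for all $x,y$, with some $\kappa\ge1$.

I. $(g(x)-g(y),x-y)\ge|x-y|^2$.

II. $|g(x)-g(y)|\le\kappa|x-y|$.

Any strongly monotone Lipschitz mapping satisfies these after multiplication by a constant. We are given a system

$$(a_i,x)=b_i,\qquad |a_i|=1\qquad(i=1,\dots,m),\tag{1.1}$$

whose set of solutions $R$ is not empty. Let $W$ be the span of the $a_i$, and $\Pi$ the orthogonal projection onto $W$.

Fix steps $\gamma_i>0$ and probabilities $\nu_i>0$ with $\sum\nu_i=1$. The process is as follows:

(1) the point $x^0$ is arbitrary;

(2) at the $n$-th iteration an index $i$ is drawn with probability $\nu_i$, independently of the earlier ones, and $x^{n+1}$ is found from

$$g(x^{n+1})=g(x^n)-\gamma_i\big((a_i,x^n)-b_i\big)a_i.\tag{1.2}$$

This choice of indices will be called *random control*. All the $x^n$ lie in the set $Z=\{x\mid g(x)-g(x^0)\in W\}$.

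**Lemma 1**

The mapping $g$ is a bijection, and $R\cap Z$ consists of one point $x^*$. If $x,y\in Z$, $e=x-y$, $z=\Pi e$ and $\xi=g(x)-g(y)$, then

$$(\xi,z)\ge|e|^2\ge\max\big(|z|^2,\ |\xi|^2/\kappa^2\big),\qquad |e|\le\kappa|z|.\tag{1.3}$$

*Proof.* By I and II, the mapping $x\mapsto x-\kappa^{-2}(g(x)-c)$ is a contraction for each $c$. Hence $g(x)=c$ has exactly one solution. Take $c=g(x^0)$ and follow this mapping by the orthogonal projection onto $R$. The result is a contraction whose fixed points are the points of $R\cap Z$.

Since $\xi\in W$, we have $|e|^2\le(\xi,e)=(\xi,z)\le\kappa|e||z|$. Together with II this gives (1.3). ∎

From now on we write

$$e^n=x^n-x^*,\qquad z^n=\Pi e^n,\qquad \xi^n=g(x^n)-g(x^*).$$

The process then takes the form

$$\xi^{n+1}=\xi^n-\gamma_i(a_i,z^n)a_i.\tag{1.4}$$

**Theorem 1**

Let $g$ be affine and satisfy I and II, and let $0<\gamma_i<2$. Denote by $\sigma$ the least eigenvalue on $W$ of $\sum\nu_i\gamma_i(2-\gamma_i)a_ia_i^T$. Put $\Lambda=\kappa$ if $W=E^p$, and $\Lambda=\kappa^2$ otherwise. Then, whenever $1-\sigma/\Lambda^2<q\le1$,

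$$\sum_{n=0}^\infty q^{-n}\,\mathbf E|x^n-x^*|^2\le\frac{\sqrt p\,\kappa^4}{\sigma-(1-q)\Lambda^2}\,|x^0-x^*|^2.\tag{1.5}$$

In particular $x^n\to x^*$ geometrically in mean square, and with probability one.

*Proof.* By Lemma 1, $\xi^n=Gz^n$, where $G$ is a linear operator on $W$ with $(Gz,z)\ge|z|^2$ and $\|G\|\le\Lambda$. We use the second moments $X_n=\mathbf E\,z^n(z^n)^T$, as is done for orthogonal projections in [9]. From (1.4),

$$GX_nG^T-GX_{n+1}G^T=F(X_n),$$

where

$$F(X)=\sum_i\nu_i\gamma_i\big[a_ia_i^TXG^T+GXa_ia_i^T-\gamma_i(Xa_i,a_i)a_ia_i^T\big].$$

We pair $F(Y)$ with $Y$ itself. For symmetric $Y$, writing $\|Y\|_2^2=\operatorname{tr}Y^2$, we have

$$\begin{aligned}\operatorname{tr}(F(Y)Y)&=\sum_i\nu_i\gamma_i\big[2(GYa_i,Ya_i)-\gamma_i(Ya_i,a_i)^2\big]\\&\ge\sum_i\nu_i\gamma_i(2-\gamma_i)|Ya_i|^2\ge\sigma\|Y\|_2^2.\end{aligned}\tag{1.6}$$

The skew part of $G$ does not enter this estimate.

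Take $Y=\sum_{n<N}q^{-n}X_n$. Summation of the recurrence gives

$$F(Y)=(1-q)GYG^T+q\,\xi^0(\xi^0)^T-q^{1-N}GX_NG^T.$$

Both $Y$ and $GX_NG^T$ are positive semidefinite, so the trace of their product is non-negative. Therefore (1.6) yields

$$\sigma\|Y\|_2^2\le(1-q)\Lambda^2\|Y\|_2^2+|\xi^0|^2\|Y\|_2.$$

Now use $\operatorname{tr}Y\le\sqrt p\,\|Y\|_2$, $|e^n|\le\kappa|z^n|$ and $|\xi^0|\le\kappa|e^0|$, and let $N\to\infty$. This gives (1.5). The case $q=1$ shows that $\sum|e^n|^2<\infty$ with probability one. ∎

*Note 1.* Neither the range of steps nor the rate can be improved. Let $p\ge2$ and $g(x)=(I+K)x$, where $K$ is skew-symmetric and $\|K\|=\tan\alpha$. Then $\kappa=\sec\alpha$. There is a plane, invariant together with its orthogonal complement, on which $K$ is $\tan\alpha$ times a rotation through a right angle.

Take for the $a_i$ an orthonormal basis of $E^p$ whose first two vectors span this plane, and let $b_i=0$, $\nu_i=1/p$, $\gamma_1=\gamma_2=\gamma$. A sequence starting in the plane remains there, and

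$$\mathbf E|x^{n+1}|^2=\Big(1-\frac{\gamma(2-\gamma)\cos^2\alpha}{p}\Big)\mathbf E|x^n|^2.\tag{1.7}$$

For $\gamma\ge2$ there is no convergence in mean square. If all $\gamma_i=\gamma<2$, the factor is exactly $1-\sigma/\kappa^2$. With $\kappa=1$ and $\gamma_i=1$, Theorem 1 gives the rate of [2].

For non-linear $g$ the second moments no longer obey a closed recurrence. We shall instead apply condition I to pairs of points of one trajectory. Put

$$C=\sum_i\nu_ia_ia_i^T.$$

We regard $C$ as an operator on $W$, where its eigenvalues lie in $(0,1]$.

**Lemma 2**

For $0<\theta<1$ and $z\in W$,

$$\sum_i\nu_i(C^{-\theta}a_i,a_i)(a_i,z)^2\le p^\theta(C^{1-\theta}z,z).$$

*Proof.* Let $l_i=(C^{-1}a_i,a_i)$ and $L=\operatorname{diag}(l_i)$. Then $\sum\nu_il_i=\dim W\le p$. By Jensen's inequality, $(C^{-\theta}a_i,a_i)\le l_i^\theta$.

The operator $J:W\to E^m$ given by $(Jz)_i=\sqrt{\nu_i}\,(a_i,C^{-1/2}z)$ is an isometry, and

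$$C^{1/2}J^TLJC^{1/2}=\sum_i\nu_il_ia_ia_i^T\le pI.$$

We use two standard facts about positive semidefinite matrices [10, Chapter V]: $J^TL^\theta J\le(J^TLJ)^\theta$ for an isometry $J$, and $X\le Y$ implies $X^\theta\le Y^\theta$. They give $J^TL^\theta J\le p^\theta C^{-\theta}$. It remains to multiply on both sides by $C^{1/2}$. ∎

For a square-summable sequence $\{z^n\}_{n\in\mathbb Z}$ we put $\hat z(t)=\sum z^ne^{-\mathrm int}$. We write $\langle\cdot\rangle$ for the mean over $-\pi\le t\le\pi$, and $\delta(t)=|e^{\mathrm it}-1|$.

The next lemma uses two known ideas. One is the frequency multipliers which preserve the positivity of a monotone non-linearity [11]. The other is the use of fractional derivatives in time for parabolic problems [12].

**Lemma 3**

Let $0<\theta<1$ and $0<\beta\le1/(60\kappa)$. Let $H$ be a symmetric operator on $W$ with eigenvalues $\tau_j\in(0,\beta]$. Suppose that square-summable sequences $\eta^n,z^n,w^n\in W$ satisfy, for all integers $n,k$,

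$$2\kappa(\eta^n-\eta^k,z^n-z^k)\ge|\eta^n-\eta^k|^2+|z^n-z^k|^2,\tag{1.8}$$

$$\eta^{n+1}=\eta^n-Hz^n+w^n.\tag{1.9}$$

Take coordinates in an orthonormal eigenbasis of $H$, and put $\rho_j(t)=\max(\delta(t),\tau_j)$. Then

$$\sum_n(H^{1-\theta}z^n,z^n)\le11\kappa^2U^2,\qquad\text{where}\quad U^2=\sum_j\big\langle\rho_j^{-1-\theta}|\hat w_j|^2\big\rangle.$$

*Proof.* 1. Put $\lambda=(1-\theta)/2$. For $|y|\le1$ we have

$$(1-y)^\lambda=\sum_{k\ge1}c_k(1-y^k),\qquad c_k>0,\quad\sum c_k=1.$$

Also, $\cos^kt$ is a convex combination of the functions $\cos st$ with integers $s\ge0$. Hence $\delta^{1-\theta}=2^\lambda(1-\cos t)^\lambda$ is a sum of the functions $|e^{\mathrm ist}-1|^2$ with non-negative summable coefficients.

Put $k=n+s$ in (1.8), sum over $n$ and apply Parseval's identity. Summing over $s$ with these coefficients, we obtain

$$\sum_j\big\langle\delta^{1-\theta}(|\hat\eta_j|^2+|\hat z_j|^2)\big\rangle\le2\kappa\sum_j\big\langle\delta^{1-\theta}\operatorname{Re}\hat\eta_j\overline{\hat z_j}\big\rangle.\tag{1.10}$$

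2. Let $d=e^{\mathrm it}-1$, so that $\operatorname{Re}d=-\delta^2/2$ and $\operatorname{Re}(1/d)=-1/2$. By (1.9),

$$d\,\hat\eta_j+\tau_j\hat z_j=\hat w_j.$$

Where $\delta\ge\tau_j$, solve this equation for $\hat\eta_j$ and put $y_j=|\hat z_j|$. Where $\delta<\tau_j$, solve it for $\hat z_j$ and put $y_j=|\hat\eta_j|$. In the two cases $\operatorname{Re}\hat\eta_j\overline{\hat z_j}$ is at most, respectively,

$$\frac{|\hat w_j|y_j}{\delta}+\frac{\tau_j}2y_j^2,\qquad\frac{|\hat w_j|y_j}{\tau_j}+\frac{\delta^2}{2\tau_j}y_j^2.$$

In either case it is at most $|\hat w_j|y_j/\rho_j+\beta y_j^2/2$.

Let $Y^2=\sum_j\langle\delta^{1-\theta}y_j^2\rangle$. This is finite and does not exceed the left-hand side of (1.10). The Cauchy–Schwarz inequality now gives $Y^2\le2\kappa UY+\kappa\beta Y^2$. Hence

$$Y\le\tfrac{120}{59}\kappa U.\tag{1.11}$$

3. Where $\delta\ge\tau_j$ we have $\tau_j^{1-\theta}|\hat z_j|^2\le\delta^{1-\theta}y_j^2$. Where $\delta<\tau_j$ we have $|\hat z_j|\le(|\hat w_j|+\delta y_j)/\tau_j$. Thus, for almost all $t$,

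$$\tau_j^{1-\theta}|\hat z_j|^2\le2\delta^{1-\theta}y_j^2+2\rho_j^{-1-\theta}|\hat w_j|^2.$$

By Parseval's identity the sum in the statement is at most $2Y^2+2U^2$. By (1.11) this is at most $11\kappa^2U^2$. ∎

**Theorem 2**

Let $p\ge2$, let $g$ be any mapping satisfying I and II, and let all the steps be equal to $\gamma$, where

$$0<\gamma\le\frac1{60\kappa(1+\ln p)}.$$

Then for every consistent system (1.1), all positive probabilities $\nu_i$ and every $x^0$,

$$\mathbf E|x^n-x^*|^2\le Q\Big(1-\frac1Q\Big)^n|x^0-x^*|^2,\qquad Q=\frac{22\kappa^5(1+\ln p)}{\gamma\sigma_0},$$

where $\sigma_0$ is the least eigenvalue of $C$ on $W$. Moreover, $x^n\to x^*$ with probability one.

*Proof.* 1. Put $\theta=1/(1+\ln p)$, $\beta=\gamma/\kappa$, $H=\beta C$ and $\eta^n=\xi^n/\kappa$.

We first modify the process so that it is square-summable. Fix $N$. Make the first $N$ iterations at random, and thereafter use the averaged iteration $\eta^{n+1}=\eta^n-Hz^n$, which also stays in $Z$. By (1.3), an averaged iteration changes $(C^{-1}\eta,\eta)$ by

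$$-2\beta(\eta,z)+\beta^2(Cz,z)\le-\beta(2-\gamma)(\eta,z)\le-\frac\beta\kappa|\eta|^2.$$

Hence the modified sequence tends to $x^*$ geometrically.

For $n<0$ put $\eta^n=z^n=0$, which corresponds to the point $x^*\in Z$. Then (1.8) holds by Lemma 1. Equation (1.9) holds with

$$w^{-1}=\eta^0,\qquad w^n=Hz^n-\beta(a_i,z^n)a_i\quad(0\le n<N),$$

and $w^n=0$ otherwise. Here $i$ is the index drawn at the $n$-th iteration. There are finitely many outcomes, so the quantity

$$\mathcal E=\sum_n\mathbf E(H^{1-\theta}z^n,z^n)$$

is finite.

2. For $n\ge0$ the vector $w^n$ has conditional mean zero given the earlier indices. Therefore $\mathbf E|\hat w_j(t)|^2=\sum_n\mathbf E(w_j^n)^2$ for every $t$. Since $\delta(t)\ge2|t|/\pi$,

$$\langle\rho_j^{-1-\theta}\rangle\le\frac12\int_0^\infty\max(s,\tau_j)^{-1-\theta}\,ds\le\frac{\tau_j^{-\theta}}\theta.$$

Lemma 3 consequently gives

$$\mathcal E\le\frac{11\kappa^2}\theta\sum_n\mathbf E(H^{-\theta}w^n,w^n).\tag{1.12}$$

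3. Let $0\le n<N$. We bound the conditional variance by the second moment and apply Lemma 2:

$$\mathbf E(H^{-\theta}w^n,w^n)\le\beta^{2-\theta}\,\mathbf E\sum_i\nu_i(C^{-\theta}a_i,a_i)(a_i,z^n)^2\le\beta p^\theta\,\mathbf E(H^{1-\theta}z^n,z^n).$$

Since $p^\theta\le e$, we have $11\kappa^2\beta p^\theta/\theta\le11e/60<1/2$. It follows from (1.12) that

$$\mathcal E\le\frac{22\kappa^2}\theta(H^{-\theta}\eta^0,\eta^0).$$

The eigenvalues of $H$ are at least $\beta\sigma_0$. Also $|\eta^0|\le|e^0|$ and $|e^n|\le\kappa|z^n|$. The modified process agrees with the original one for $n\le N$. Letting $N\to\infty$, we obtain for the original process

$$\Phi(x^0):=\sum_{n=0}^\infty\mathbf E|e^n|^2\le Q|e^0|^2.\tag{1.13}$$

This proves convergence with probability one.

4. Inequality (1.13) holds for every initial point in $Z$, with the same $x^*$. Therefore

$$\mathbf E\,\Phi(x^1)=\Phi(x^0)-|e^0|^2\le(1-1/Q)\Phi(x^0).$$

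Iterating this and using $|e^n|^2\le\Phi(x^n)$, we obtain the stated estimate. ∎

*Note 2.* A direct estimate of $\mathbf E(C^{-1}\xi^n,\xi^n)$ gives convergence for $\gamma<2/p$. Theorem 2 replaces $p$ by $\ln p$, at the cost of a factor depending on $\kappa$. We do not prove that the logarithm is necessary for non-linear $g$.

## 2. The projection rules for which random control converges

We now cease to assume that the step comes from a mapping $g$. Let $V$ be an arbitrary continuous odd mapping of the unit sphere into $E^p$ such that $(a,V(a))=\omega$, where $\omega>0$ is a constant. Consider the rule which, for the equation $(a,x)=b$, makes the step

$$y\mapsto y-\big((a,y)-b\big)V(a).\tag{2.1}$$

This multiplies the residual of the equation by $1-\omega$. For $\omega=1$ it is a projection onto the hyperplane, along a direction which depends continuously on the hyperplane's normal and is otherwise unrestricted.

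Let $M=M_s+M_a$ be a real matrix with positive definite symmetric part $M_s$ and skew part $M_a$. We define its *angle of asymmetry* $\alpha\in[0,\pi/2)$ by

$$\tan\alpha=\|M_s^{-1/2}M_aM_s^{-1/2}\|.$$

The angle is unchanged by congruence and by transposition. It is also unchanged by inversion, since $M^{-1}=M^{-1}M^TM^{-T}$.

The rule

$$V(a)=\omega\,\frac{Ma}{(a,Ma)}\tag{2.2}$$

will be called *oblique*. Its step does not depend on the scaling of the equation, and a linear change of variables replaces $M$ by a congruent matrix. We can therefore choose *reduced coordinates*, in which

$$M^{-1}=I+K,\qquad K^T=-K,\qquad\|K\|=\tan\alpha.$$

**Theorem 3**

Let $p\ge3$. The following statements about the rule (2.1) are equivalent.

(1) For every consistent finite system, all positive probabilities and every initial point, the process with random control converges in mean square to a solution.

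(2) The same is true for systems of $p$ independent equations drawn with equal probabilities.

(3) The rule is oblique, and its angle of asymmetry satisfies

$$\omega<2\cos^2\alpha.\tag{2.3}$$

Under (3), in any dimension, the convergence is geometric and also holds with probability one. For projections ($\omega=1$), condition (2.3) is $\alpha<45^\circ$.

*Proof.* 1. Assume (3), and pass to reduced coordinates. The step is then (1.2), with $g(x)=(I+K)x$ and $\gamma_i=\omega/(a_i,Ma_i)$.

Let $|a|=1$ and $v=Ma$. Then $(a,Ma)=|v|^2$ and $1=|v|^2+|Kv|^2\le|v|^2\sec^2\alpha$. Thus $0<\gamma_i\le\omega\sec^2\alpha<2$. Theorem 1 gives (1) and the additional assertions. Clearly (1) implies (2).

2. Assume (2). Let $a_1,\dots,a_p$ be independent unit vectors, and let $b_i=0$. Then

$$\mathbf Ex^{n+1}=(I-N/p)\,\mathbf Ex^n,\qquad N=\sum_iV(a_i)a_i^T.$$

Since $\mathbf Ex^n\to0$ for all $x^0$, every real eigenvalue of $N$ is positive. The other eigenvalues occur in conjugate pairs, so

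$$\det(a_1,\dots,a_p)\,\det\big(V(a_1),\dots,V(a_p)\big)=\det N>0.\tag{2.4}$$

Hence $V$ takes independent vectors to independent vectors.

A dependent set of $p$ unit vectors is a limit of bases of either orientation. By (2.4) and continuity, its image is dependent. It follows that the image of a dependent triple is dependent. Otherwise the three images could be completed to a basis by further values of $V$, and this basis would be the image of a dependent set.

3. Thus $V$ induces a continuous injection of the real projective space of dimension $p-1$ into itself, which takes lines into lines. A continuous injection of a circle into a circle is onto, so lines are taken onto lines. The image is therefore a projective subspace. By (2.4) it is the whole space.

The fundamental theorem of projective geometry [13] states that a bijection of a real projective space of dimension at least two, taking lines onto lines, is induced by an invertible matrix. Hence $V(a)$ is parallel to $Ma$ for some $M$. Since $(a,V(a))=\omega$, we have $(a,Ma)\ne0$, and (2.2) holds. Replacing $M$ by $-M$ if necessary, we can take $M_s$ positive definite.

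4. In reduced coordinates take the system of Note 1. Its first two steps have $\gamma=\omega\sec^2\alpha$. By (1.7), convergence in mean square requires $\gamma<2$, which is (2.3). ∎

For $\omega=1$ and $\alpha\ge45^\circ$ no control at all can succeed in the last example. Start on one of the two coordinate axes of the plane. Each step either does nothing, or moves to the other axis and multiplies the norm by $\tan\alpha$.

*Note 3.* The theorem also settles the local question for rules which depend on the position. Suppose that to each hyperplane meeting an open set $S\subset E^p$, $p\ge3$, there is assigned a mapping of $S$ into itself which fixes the points of the hyperplane and is differentiable at them. Its derivative at such a point $z$ has the form $I-V_z(a)a^T$. Assume that $V_z$ is continuous in $a$ and that $(a,V_z(a))=\omega$.

Call a system with the unique solution $z$ *stable* if, under random control, for some $n$,

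$$\limsup_{x^0\to z}\frac{\mathbf E|x^n-z|^2}{|x^0-z|^2}<1.$$

By the chain rule this is equivalent to mean-square convergence of the linearized process. Consequently all such systems are stable if and only if $V_z$ is oblique and satisfies (2.3). No relation between the matrices $M$ at different points $z$ is needed.

For example, let $g$ be continuously differentiable and satisfy I and II. Make the complete step of [1], defined by

$$g(x^{n+1})=g(x^n)+\lambda a_i,\qquad(a_i,x^{n+1})=b_i.$$

Here $\omega=1$ and $M=g'(z)^{-1}$. All systems with the unique solution $z$ are stable precisely when the angle of $g'(z)$ is less than $45^\circ$. For complete steps and non-linear $g$ we assert only this local result.

We turn to the two controls of [1, Theorems 1 and 2].

**Theorem 4**

(1) For every oblique rule with $\alpha>0$ and any $\omega>0$, there is a consistent system for which cyclic control fails to converge from some initial point.

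(2) For every $p\ge2$ there is an oblique rule with $\omega=1$ and $\tan\alpha<2/\ln p$ for which, on the system $x_1=\dots=x_p=0$, the choice of the most remote hyperplane produces a non-constant periodic sequence.

*Proof.* 1. If $\omega\ge2$, a single equation suffices. Let $\omega<2$, and pass to reduced coordinates.

In the plane of Note 1 take unit vectors $u_k$ at the angles $k\varphi$, where $\varphi=\pi/m$ and $k=0,\dots,m$. Measure the angles in the direction in which $K$ rotates. Let the $k$-th hyperplane be spanned by $u_k$ and the orthogonal complement of the plane.

The complete step ($\omega=1$) takes $u_{k-1}$ to $tu_k$, where $((I+K)(tu_k-u_{k-1}),u_k)=0$. Thus

$$t=\cos\varphi+\tan\alpha\,\sin\varphi,$$

which exceeds $1$ for large $m$. Since $u_m=-u_0$, the product of the $m$ complete steps has the eigenvalue $-t^m$.

Now list each equation $l$ times in succession. The $l$ steps with parameter $\omega$ amount to one step with parameter $1-(1-\omega)^l$, which tends to $1$. For large $l$ the matrix of a full cycle therefore has spectral radius greater than $1$. Some relaxation sequence is then unbounded.

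2. Let $h_k=\sum_{j=1}^k1/j$, with $h_0=0$. Let $T$ be the orthogonal operator $T(x_1,\dots,x_p)=(x_2,\dots,x_p,-x_1)$, and put

$$M=I+\frac1{2h_{p-1}}\sum_{j=1}^{p-1}\frac{T^j-T^{-j}}j.$$

Then $M_s=I$. The partial sums of $\sum j^{-1}\sin jt$ are less than $2$ in modulus [14]. Hence $\tan\alpha<2/h_{p-1}<2/\ln p$.

Take $u=(\tfrac12,\dots,\tfrac12)$ and $x^0=Mu$. The $k$-th coordinate of $(T^j-T^{-j})u$ is $\mathbf 1_{j\ge k}-\mathbf 1_{j>p-k}$, so

$$x^0_k=\frac12+\frac{h_{p-k}-h_{k-1}}{2h_{p-1}}.$$

These numbers decrease strictly from $1$ to $0$. The first hyperplane is therefore the most remote. This is so whether remoteness is measured by Euclidean distance or by the value of $(M^{-1}v,v)$ on the step $v$, which equals $x_k^2$.

The step gives

$$x^1=M\big(u-(1,0,\dots,0)\big)=MT^{-1}u=T^{-1}x^0.$$

Since $T$ commutes with $M$ and permutes the hyperplanes, $x^n=T^{-n}x^0$ for all $n$. This sequence is periodic and not constant. ∎

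In the plane used in part (1), all the steps have the same value $\gamma=\omega\sec^2\alpha$. Thus Theorems 1 and 2 become false under cyclic control, however small the step.

Part (1) also shows that the oblique projections with $0<\alpha<45^\circ$ lie outside the scheme of [1]. By [1, Lemma 2], relaxation sequences generated by a function $D$ of that paper are bounded under every control.

## 3. Application to equilibrium problems and to the Gauss–Seidel method

Consider the problem of finding $x$ and $u$ such that

$$Ax=b,\qquad g(x)=A^Tu.\tag{3.1}$$

If $g$ is the gradient of $f$, these are the conditions for a minimum of $f$ on $R$. For general $g$ they describe an equilibrium with unsymmetric interactions, and there need be no objective function.

Let $g$ satisfy I and II, and start from the point at which $g(x^0)=0$. Then $Z=\{x\mid g(x)\in W\}$, and $x^*$ is the unique $x$ for which (3.1) can be satisfied. Theorems 1 and 2, with their respective steps, show that the relaxation sequence converges to it. Each iteration uses one row of $A$ and one evaluation of $g^{-1}$. With the largest step of Theorem 2,

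$$Q=O\big(\kappa^6\ln^2p/\sigma_0\big),$$

so the conditioning of the system enters to the same power as for orthogonal projections [2].

Finally, let $B$ be a real square matrix with positive definite symmetric part and angle of asymmetry $\alpha$. To solve $Bu=c$, draw $i$ independently at each iteration with arbitrary fixed positive probabilities, and replace $u_i$ by

$$u_i-\omega\,\frac{(Bu-c)_i}{B_{ii}}.\tag{3.2}$$

**Theorem 5**

If $0<\omega<2\cos^2\alpha$, the process (3.2) converges to $B^{-1}c$ geometrically in mean square, and with probability one. For each $\alpha$, the bound on $\omega$ is the best possible for mean-square convergence.

*Proof.* Put $A=B_s^{1/2}$, $M=A^{-1}BA^{-1}$ and $x=MAu$. Then $Ax=Bu$, and $B_{ii}=(A_i,MA_i)$, where $A_i$ is the $i$-th row of $A$. Thus (3.2) is the oblique rule with the matrix $M$ for the system $Ax=c$. The angle of $M$ is $\alpha$, so Theorem 3 applies.

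For the matrix

$$B=\begin{pmatrix}1&\tan\alpha\\-\tan\alpha&1\end{pmatrix}$$

and equal probabilities, formula (1.7) with $\gamma=\omega\sec^2\alpha$ shows that the bound is exact. ∎

For $\alpha=0$ this is the classical range $0<\omega<2$ for symmetric matrices [15]. For $\omega=1$ it says that the Gauss–Seidel method with random control converges for every real matrix whose numerical range lies in the open sector $|\arg\zeta|<\pi/4$, whatever its order and condition number.
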